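# Proximal decomposition without Lagrange multipliers on compact sets: strictly monotone versus monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for proximal decomposition methods usually start from a Lagrange multiplier of the coupling constraint. Over non-polyhedral sets, a solvable variational inequality need not have one. We prove two results on the primal iterates in this situation. First, suppose that the operator is monotone and locally bounded, has closed graph, and is strictly monotone on the feasible set. Then every bounded primal sequence of the inexact proximal decomposition method converges to the solution, with no constraint qualification. The induced proximal distances must be continuous up to the boundary, the errors summable, and the step sizes constant or confined to an explicit range. The theorem also covers bounded sequences of the method of multipliers, the Chen–Teboulle method and ADMM. Second, monotonicity and even paramonotonicity are not sufficient. We construct an affine monotone problem on a compact convex subset of $\mathbb R^7$, with a unique solution, on which all these methods have a cluster point that is not a solution. This happens for every starting point and every admissible choice of distances, step sizes and errors.

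**Mathematics Subject Classification.** 90C33, 47H05, 65K15.

## 1. Introduction

Let $\mathsf C\subset\mathbb R^n$ and $\mathsf K\subset\mathbb R^p$ be nonempty open convex sets, and let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. For $w=(x,z)$ put

$$X:=\bar{\mathsf C}\times\bar{\mathsf K},\qquad v(w):=Ax+Bz-b,\qquad \Omega:=\{w\in X: v(w)=0\}.$$

Given a monotone operator $T$, the problem $\mathrm{VI}(T,\Omega)$ asks for $w^*\in\Omega$ and $g^*\in T(w^*)$ with

$$\langle g^*,w-w^*\rangle\ge0\qquad\forall w\in\Omega. \tag{1.1}$$

A *multiplier* is a vector $y^*\in\mathbb R^m$ such that $\langle g^*,w-w^*\rangle+\langle y^*,v(w)\rangle\ge0$ on all of $X$.

Papa Quiroz, Sarmiento and Oliveira [13] proposed for (1.1) the Proximal Decomposition Algorithm with Proximal Distances (PDAPD). It extends the methods of Chen and Teboulle [5] and of Auslender and Teboulle [2] to general convex sets, by means of the proximal distances of [3]. Theorem 4.6 of [13] asserts convergence for solvable monotone problems, and its proof takes the existence of a multiplier to follow from solvability.

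That implication is true for polyhedra but false in general. A counterexample is the unit disk centered at $(0,1)$, with the constraint $x_2=0$ and $T\equiv(1,0)$. Thus the passage to general convex sets raises a new question: *does the primal sequence still solve (1.1) when there is no multiplier?*

The closest results we know concern convex minimization. Malitsky [11] showed that the averaged iterates of the primal–dual hybrid gradient method cluster only at solutions, when the solution set is nonempty and bounded and the objective is bounded below. Ryu, Liu and Yin [15] identified the Cesàro limit and the lower limit of the objective values of Douglas–Rachford splitting under strong duality, and also treated ADMM. Augmented Lagrangian methods without dual attainment are studied in [1, 6, 7]. These analyses use a primal or dual objective function, which (1.1) does not have.

We prove the following results, which to our knowledge are new.

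* **Convergence (Theorem 4.6).** Let $T$ be locally bounded with closed graph on $X$, and strictly monotone on $\Omega$. If (1.1) is solvable, every bounded primal sequence of PDAPD converges to its solution. Boundedness is automatic for compact $X$. We require induced distances that are continuous up to the boundary, summable errors, and the step size conditions $(\mathcal B_1)$ and $(\mathcal B_3)$ below. No modulus of monotonicity, error bound or symmetry of the distances is needed.
* **Failure (Theorem 5.2).** There is an affine monotone problem, with compact $X$ and a unique solution, on which the primal sequence has a cluster point that is not a solution. This holds for all such distances and errors, all starting points and all step sizes allowed in [13]. There is also a continuous paramonotone example. Hence even the primal part of [13, Theorem 4.6] fails without an additional hypothesis.

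Both theorems depend only on one inequality, which several other multiplier methods also satisfy.

Section 2 fixes the terminology, and Section 3 presents the algorithm and this inequality. Convergence is proved in Section 4, the counterexample is built in Section 5, and Section 6 contains final comments.

## 2. Basic definitions

An operator $T$ is *monotone* on a set if $\langle g-g',w-w'\rangle\ge0$ for all $w,w'$ in the set and all $g\in T(w)$, $g'\in T(w')$. It is *strictly monotone* if equality forces $w=w'$. A single-valued monotone operator is *paramonotone* if equality forces $T(w)=T(w')$. This is a customary hypothesis for interior methods [4]. We write $\mathcal N_X$ for the normal cone of $X$.

**Definition 2.1** ([3, 13]). A *proximal distance* on $\mathsf C$ is a function $d\ge0$ with the following properties for each $a\in\mathsf C$. The function $d(\cdot,a)$ is proper, closed, convex and coercive, is continuously differentiable on $\mathsf C$, and vanishes at $a$. Its domain lies in $\bar{\mathsf C}$, and its subdifferential has domain $\mathsf C$.

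An *induced distance* is a function $H:\bar{\mathsf C}\times\mathsf C\to\mathbb R_+$ with $H(a,a)=0$ such that, for some $\gamma\in(0,1]$,

$$\langle c-x,\nabla_1d(x,a)\rangle\le H(c,a)-H(c,x)-\gamma H(x,a)\qquad\forall a,x\in\mathsf C,\ c\in\bar{\mathsf C}. \tag{2.1}$$

We call $(d,H)$ *regular* if $H$ extends to a finite continuous function on $\bar{\mathsf C}\times\bar{\mathsf C}$. This is a jointly continuous form of condition (Iviii) in [13]. Logarithmic-quadratic distances are regular, because their induced distance is quadratic. The Kullback–Leibler distance is not.

**Remark 2.2.** Every bounded $\mathsf C$ carries a regular pair. By [12], it has a self-concordant barrier $f$. In particular, $f$ is smooth and convex, tends to $+\infty$ at the boundary, and satisfies $\langle\nabla f(x),c-x\rangle\le\vartheta$ for some $\vartheta>0$ and all $x\in\mathsf C$, $c\in\bar{\mathsf C}$. Put

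$$\chi(t)=\sqrt{1+\max\{t,0\}^2}-1,\qquad \kappa(a)=\frac{\operatorname{dist}(a,\{f\ge f(a)+1\})^2}{4\vartheta},$$

and let $d(x,a)=\frac12\|x-a\|^2+\kappa(a)\chi(f(x)-f(a)-1)$ on $\mathsf C$, with value $+\infty$ elsewhere. The second term contributes at most $\frac14\|x-a\|^2$ to the left side of (2.1). So (2.1) holds with $H(c,a)=\frac12\|c-a\|^2$ and $\gamma=\frac12$. This pair meets all the requirements of [13].

## 3. The algorithm and its basic inequality

Take regular pairs $(d_0,H_0)$ on $\mathsf C$ and $(d_0',H_0')$ on $\mathsf K$, with constants $\gamma,\gamma'$, and take $\mu,\mu'>0$. Obtain $(d,H)$ by adding $\frac\mu2\|\cdot-\cdot\|^2$ to both $d_0$ and $H_0$. Obtain $(d',H')$ in the same way from $\mu'$.

**(PDAPD) Algorithm** [13]. Start from $(x^0,z^0,y^0)\in\mathsf C\times\mathsf K\times\mathbb R^m$, and write $w^k=(x^k,z^k)$ and $v^k=v(w^k)$. For $k\ge1$:

**Step 1.** Set $p^k=y^{k-1}+\lambda_kv^{k-1}$.

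**Step 2.** Find $w^k\in\mathsf C\times\mathsf K$, $g^k=(g_1^k,g_2^k)\in T(w^k)$ and $e^k=(e^k_1,e^k_2)$ with

$$g_1^k+A^Tp^k+\lambda_k^{-1}\nabla_1d(x^k,x^{k-1})=e_1^k,\qquad g_2^k+B^Tp^k+\lambda_k^{-1}\nabla_1d'(z^k,z^{k-1})=e_2^k.$$

**Step 3.** Set $y^k=y^{k-1}+\lambda_kv^k$.

Solvability of Step 2 is treated in [13, Proposition 3.6]. Our results apply to any sequence that the algorithm generates. Put

$$\bar c:=\min\Big\{\frac{\sqrt{\gamma\mu}}{2\|A\|},\frac{\sqrt{\gamma'\mu'}}{2\|B\|}\Big\}.$$

**Assumptions $\mathcal B$.**

$(\mathcal B_1)$ $0<\underline\lambda\le\lambda_k\le\overline\lambda<\bar c$ for all $k$.

$(\mathcal B_2)$ $\sum_k\|e^k\|<\infty$.

$(\mathcal B_3)$ $4(\overline\lambda^2-\underline\lambda^2)^2<\bar c^2\,\underline\lambda\,\overline\lambda$.

The first two conditions are assumed in [13]. The third is an additional restriction, used only for the convergence theorem. It holds for constant steps. It also holds for any prescribed interval $[\underline\lambda,\overline\lambda]$ once $\mu$ and $\mu'$ are large enough.

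For a sequence $f$ we write

$$\partial f_k:=\frac{f_k-f_{k-1}}{\lambda_k}\quad(k\ge1),\qquad \partial f_0:=0,\qquad s_k:=\lambda_1+\dots+\lambda_k,\qquad s_0:=0.$$

When several indices are present, $\partial_k$ and $\partial_j$ indicate which one is differenced.

**Definition 3.1.** Consider a sequence $(w^k,g^k,y^k)$ with $w^k\in X$, $g^k\in T(w^k)$, $\partial y^k=v^k$ for $k\ge1$, and $0<\underline\lambda\le\lambda_k\le\overline\lambda$. It is *admissible* if, for all $c\in X$ and $k\ge1$,

$$\langle g^k,w^k-c\rangle+\langle y^k,v^k-v(c)\rangle+\partial_kG(c,w^k)\le\beta_k\big(\|v^k\|^2+\|v(c)\|^2\big)+\varepsilon_k\|w^k-c\|, \tag{3.1}$$

where

* $0\le\beta_k\le\lambda_k/2$;
* the numbers $\varepsilon_k\ge0$ are summable;
* $G:X\times X\to\mathbb R$ is continuous, $G(c,c)=0$ for $c\in X$, and $G(c,\cdot)\ge0$ for $c\in\Omega$.

The sequence is *dissipative* if these data can be chosen with $\sup_k\beta_k<\underline\lambda/4$.

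**Proposition 3.2.** *Under $(\mathcal B_1)$ and $(\mathcal B_2)$, the sequences of PDAPD with regular pairs are admissible. If $(\mathcal B_3)$ also holds, they are dissipative.*

*Proof.* Let $\hat H$ be the sum of $H$ and $H'$ on the two blocks. Put $\Delta=v^k-v^{k-1}$ and $q=v^k-v(c)$. The definition of $\bar c$ gives

$$\gamma H(x^k,x^{k-1})+\gamma'H'(z^k,z^{k-1})\ge\bar c^2\|\Delta\|^2,\qquad \hat H(c,w)\ge\bar c^2\|v(c)-v(w)\|^2.$$

Combine Step 2 with (2.1), and use $y^k-p^k=\lambda_k\Delta$. This yields

$$\langle g^k,w^k-c\rangle+\langle y^k,q\rangle+\partial_k\hat H(c,w^k)\le\lambda_k\langle\Delta,q\rangle-\frac{\bar c^2}{\lambda_k}\|\Delta\|^2+\|e^k\|\|w^k-c\|.$$

The first two terms on the right add up to at most $\lambda_k\|q\|^2/4$. So (3.1) holds with $G=\hat H$ and $\beta_k=\lambda_k/2$.

Now take instead $G(c,w)=\hat H(c,w)-\frac12\underline\lambda^2\|v(c)-v(w)\|^2\ge0$. Those two terms become

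$$\frac{\lambda_k^2-\underline\lambda^2}{\lambda_k}\langle\Delta,q\rangle-\frac{\bar c^2-\underline\lambda^2/2}{\lambda_k}\|\Delta\|^2\le\frac{(\lambda_k^2-\underline\lambda^2)^2}{2\lambda_k\bar c^2}\|q\|^2 .$$

The last coefficient increases with $\lambda_k$. Hence we may take $\beta_k=(\overline\lambda^2-\underline\lambda^2)^2/(\overline\lambda\bar c^2)$, which is less than $\underline\lambda/4$ under $(\mathcal B_3)$. □

**Proposition 3.3.** *Put $\mathbf A=[A\ B]$. The following methods, with the update of Step 3, generate dissipative sequences once the initial point is discarded.*

(i) *For a fixed symmetric positive semidefinite matrix $R$ and steps in a compact subset of $(0,\infty)$,*

$$0\in(T+\mathcal N_X)(w^k)+\mathbf A^Ty^k+\lambda_k^{-1}R(w^k-w^{k-1}).$$

(ii) *For $T=T_1\times T_2$ with monotone factors and a constant step $\lambda>0$, ADMM:*

$$0\in(T_1+\mathcal N_{\bar{\mathsf C}})(x^k)+A^T\big(y^k-\lambda B(z^k-z^{k-1})\big),\qquad 0\in(T_2+\mathcal N_{\bar{\mathsf K}})(z^k)+B^Ty^k.$$

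In (i), the choices $R=0$ and $R=I$ give the classical and the proximal method of multipliers. A constant step with $\lambda\|\mathbf A\|\le1$ and $R=I-\lambda^2\mathbf A^T\mathbf A$ gives the Chen–Teboulle method.

*Proof.* In both cases we take $\beta_k=\varepsilon_k=0$. For (i), the three-point identity gives (3.1) with $G(c,w)=\frac12\langle R(c-w),c-w\rangle$.

For (ii), write $c=(c_1,c_2)$ and $\Delta=B(z^k-z^{k-1})$. Monotonicity in the second inclusion gives $\langle v^k,\Delta\rangle\le0$ for $k\ge2$. Therefore

$$\langle g^k,w^k-c\rangle+\langle y^k,v^k-v(c)\rangle\le\lambda\langle\Delta,A(x^k-c_1)\rangle\le-\lambda\langle\Delta,Ac_1+Bz^k-b\rangle.$$

The right side is at most $-\partial_kG(c,w^k)$ for $G(c,w)=\frac{\lambda^2}2\big(\|Ac_1+Bz-b\|^2-\|v(c)\|^2\big)$. □

## 4. Global convergence

**Assumptions $\mathcal A$.**

$(\mathcal A_1)$ Problem (1.1) has a solution $(w^*,g^*)$.

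$(\mathcal A_2)$ The restriction of $T$ to $X$ is monotone, has nonempty values and closed graph, and is bounded on bounded sets.

$(\mathcal A_3)$ $T$ is strictly monotone on $\Omega$.

Condition $(\mathcal A_2)$ holds for continuous monotone maps on $X$, and for maximal monotone operators with $X\subset\operatorname{int}\operatorname{dom}T$.

Throughout this section we assume $(\mathcal A_1)$–$(\mathcal A_3)$ and fix a dissipative sequence with $\{w^k\}$ bounded. Let $X'\subset X$ be a compact convex set containing $w^*$ and all the $w^k$. Define

$$\nu:=\underline\lambda/2-2\sup_k\beta_k>0,\qquad E_k:=\operatorname{diam}(X')\sum_{i>k}\lambda_i\varepsilon_i,$$

$$D_{kj}:=\langle g^k-g^j,w^k-w^j\rangle+\nu\big(\|v^k\|^2+\|v^j\|^2\big),$$

$$Z_{kj}:=\|w^k-w^j\|+|G(w^k,w^j)|+|G(w^j,w^k)|+\max_{w\in X'}\max\{0,-G(w^j,w)\}.$$

Both $D$ and $Z$ are continuous nonnegative functions of two points of the compact graph of $T$ over $X'$. If $D=0$, then by $(\mathcal A_3)$ the two base points coincide and lie in $\Omega$, so $Z=0$. By compactness, for each $\delta>0$ there is $K_\delta$ such that

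$$Z\le\delta+K_\delta D \tag{4.1}$$

for all pairs of points of this graph. In particular, if a sequence of averages of $D$ tends to zero, so do the same averages of $Z$.

**Lemma 4.1.** *We have $\|y^k\|^2=o(s_k)$ and $\sum_{j=1}^k\lambda_j\|w^j-w^*\|=o(s_k)$.*

*Proof.* Since $X'$ is compact, the minimax theorem [14, Corollary 37.3.2] gives

$$\sup_y\min_{w\in X'}\big[\langle g^*,w-w^*\rangle+\langle y,v(w)\rangle\big]=\min_{w\in X'\cap\Omega}\langle g^*,w-w^*\rangle=0.$$

Given $\delta>0$, choose $y$ for which the inner minimum is at least $-\delta$. Use (3.1) at $c=w^*$, together with the identity

$$\partial_k\tfrac12\|y^k-y\|^2=\langle y^k-y,v^k\rangle-\tfrac{\lambda_k}2\|v^k\|^2. \tag{4.2}$$

We obtain

$$\partial_k\big[\tfrac12\|y^k-y\|^2+G(w^*,w^k)+E_k\big]\le\delta-D_{k*},$$

where $D_{k*}$ is $D_{kj}$ with $(w^*,g^*)$ in place of $(w^j,g^j)$. Summation gives $\frac12\|y^k-y\|^2+\sum_{j=1}^k\lambda_jD_{j*}\le\delta s_k+O(1)$. Since $\delta$ is arbitrary, the first claim follows, and (4.1) gives the second. □

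As there is no multiplier to compare with, we compare the sequence with itself at two different times. This device comes from nonlinear semigroup theory; see Kobayashi [10]. Put

$$a_{kj}:=\tfrac12\|y^k-y^j\|^2+G(w^j,w^k)+E_k+E_j,\qquad U_{kj}:=G(w^j,w^k)-G(w^k,w^j).$$

Note that $a_{kj}-\frac12\|y^k-y^j\|^2$ is bounded and that $|U|\le Z$. Let $\iota_0=1$ and $\iota_j=0$ for $j\ge1$.

**Proposition 4.2.** *There is $C_0>0$ such that, for all $k,j\ge0$,*

$$\partial_ka_{kj}+\partial_ja_{kj}+D_{kj}\le\partial_jU_{kj}+C_0(\iota_k+\iota_j). \tag{4.3}$$

*Proof.* For $k,j\ge1$, add (3.1) at step $k$ with $c=w^j$ to (3.1) at step $j$ with $c=w^k$. Then use $\varepsilon_k\|w^k-w^j\|\le-\partial E_k$, its analogue for $j$, and the following consequence of (4.2):

$$(\partial_k+\partial_j)\tfrac12\|y^k-y^j\|^2=\langle y^k-y^j,v^k-v^j\rangle-\tfrac{\lambda_k}2\|v^k\|^2-\tfrac{\lambda_j}2\|v^j\|^2.$$

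This gives (4.3).

If one index is zero, all terms are bounded except possibly $\langle y^i,v^i\rangle$, where $i$ is the other index. This term is bounded above, by (3.1) at $c=w^*$. □

The term $U$ measures the asymmetry of the distance, and we control it by averaging. For $\theta>0$ define the operator $P=P_\theta$ by

$$(Pf)_0=f_0,\qquad (Pf)_j=\frac{(Pf)_{j-1}+\theta\lambda_jf_j}{1+\theta\lambda_j}.$$

Thus $(Pf)_j$ is a convex combination of $f_0,\dots,f_j$ that depends continuously on $\theta$. The weight of $f_0$ is at most $1/(1+\theta s_j)$. For $i\ge1$, the weight of $f_i$ is at most $\theta\lambda_i$.

**Lemma 4.3.** *The operator $P$ has the following properties.*

(i) $P\partial f=\partial Pf=\theta(f-Pf)$.

(ii) $0\le s-Ps\le1/\theta$.

(iii) *If $0\le f\le\Gamma$, then $(Pf)^2\le3\Gamma P^2f$.*

*Proof.* The recursion says that $\partial Pf=\theta(f-Pf)$. The sequence $u=\theta(f-Pf)$ satisfies $u_0=0$ and $\partial u=\theta(\partial f-u)$, so $u=P\partial f$. This proves (i). Since $\partial s=1-\iota$, (ii) follows.

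For (iii), put $u=Pf$. Then $\partial(u^2)\le2u\,\partial u\le2\theta\Gamma u$. Applying $P$ and (i) gives $u^2\le P(u^2)+2\Gamma Pu\le3\Gamma Pu$. □

The next estimate makes the growth bound of Lemma 4.1 uniform in the starting time. Its proof is a maximum principle in two variables, in the spirit of the regularity method of Ishii and Lions [9].

**Proposition 4.4.** *For each $\epsilon>0$ there is $C_\epsilon$ such that*

$$\tfrac12\|y^k-y^j\|^2\le\epsilon|s_k-s_j|+C_\epsilon\qquad\forall k,j\ge0. \tag{4.4}$$

*Proof.* Suppose that (4.4) fails for some $\epsilon>0$.

*Step 1: nearly extremal pairs.* We claim that there are indices $j_n<k_n$ and numbers $M_n\ge\epsilon$, either bounded or tending to infinity, such that $\ell_n:=s_{k_n}-s_{j_n}\to\infty$ and

$$a_{kj}\le M_n(s_k-s_j)+o(M_n\ell_n)\quad(0\le j\le k\le k_n),\qquad a_{k_nj_n}\ge(1-o(1))M_n\ell_n, \tag{4.5}$$

uniformly in $k,j$. Since $\{v^k\}$ is bounded, $a_{kj}=O(1+(s_k-s_j)^2)$. Consider the ratios $a_{kj}/(s_k-s_j)$ for $j<k$.

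If they are unbounded, let $M_n$ be their maximum over $k\le n$, attained at $(k_n,j_n)$. Then $M_n\to\infty$, which forces $\ell_n\to\infty$.

If they are bounded, let $M_\infty\ge\epsilon$ be their upper limit as $s_k-s_j\to\infty$, and put $M_n=M_\infty+1/n$. Then $a_{kj}\le M_n(s_k-s_j)+c_n$ for all $j\le k$ and some $c_n\ge1$. Choose a pair with ratio at least $M_\infty-1/n$ and with $\ell_n\ge nc_n$. The claim holds in both cases.

*Step 2: a penalized maximum.* Fix $\rho\in(0,1/20)$ with $2C_0\rho^2\le\epsilon$ and $40\overline\lambda\rho<\nu$. From now on $n$ is large, $M=M_n$ and $\ell=\ell_n$. Let $\theta=1/(\rho^4\ell)$, and let $P=P_\theta$ and $Q=P^2$ act on the second index.

Lemma 4.3(ii) gives $0\le s-Qs\le2\rho^4\ell$. Hence, by (4.5),

$$(Qa)_{kj}\le M(s_k-s_j)+(2\rho^4+o(1))M\ell\qquad(0\le j\le k\le k_n). \tag{4.6}$$

Taking $k=j=j_n$ and using Jensen's inequality, we get $\frac12\|y^{j_n}-(Qy)_{j_n}\|^2\le(2\rho^4+o(1))M\ell$. Jensen's inequality, the triangle inequality and (4.5) then give

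$$(Qa)_{k_nj_n}\ge\tfrac12\|y^{k_n}-(Qy)_{j_n}\|^2-O(1)\ge(1-3\rho^2)M\ell.$$

Let $(k,j)$ maximize, over $0\le j\le k\le k_n$, the function

$$\Phi_{kj}:=(Qa)_{kj}-C_0(s-Qs)_j-M(s_k-s_j)-\frac{\rho M}{\ell}(s_k-s_j-\ell)^2.$$

Its value at $(k_n,j_n)$ is at least $-4\rho^2M\ell$. By (4.6), its first three terms add up to at most $\rho^2M\ell$. So at the maximum the number $t:=s_k-s_j-\ell$ satisfies $t^2\le5\rho\ell^2\le\ell^2/4$. In particular $j<k$.

Also $j\ge1$. Indeed, for $j=0$ Lemma 4.1 would give $\Phi_{k0}\le o(\ell)-M\ell/2$, which is too small. Thus $(k-1,j)$ and $(k,j-1)$ are both competitors, and

$$\partial_k\Phi_{kj}\ge0,\qquad\partial_j\Phi_{kj}\ge0. \tag{4.7}$$

*Step 3: the contradiction.* All quantities are now evaluated at $(k,j)$. We have

$$\partial_kt^2=2t-\lambda_k,\qquad \partial_jt^2=-2t-\lambda_j,\qquad \partial(s-Qs)_j=(Q\iota)_j,\qquad Q\partial_jU=\theta(PU-QU).$$

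Add the two inequalities (4.7), and apply $Q$ to (4.3). The terms containing $C_0$ cancel, and we obtain

$$\nu\|v^k\|^2\le QD\le\theta(PZ+QZ)+2\overline\lambda\rho M/\ell. \tag{4.8}$$

We claim that $PZ+QZ=o(M)$. This is clear if $M\to\infty$, because $Z$ is bounded. If $M$ is bounded, then (4.8) gives $QD\to0$. Hence $QZ\to0$ by (4.1), and $PZ\to0$ by Lemma 4.3(iii). In both cases (4.8) yields

$$\nu\|v^k\|^2\le(2\overline\lambda\rho+o(1))M/\ell. \tag{4.9}$$

On the other hand, the first inequality in (4.7), identity (4.2) and the definition of $Z$ give

$$(1-\rho-o(1))M\le\partial_kQa\le\langle y^k-(Qy)_j,v^k\rangle+QZ/\underline\lambda.$$

So the inner product is at least $M/2$. By (4.6) and Jensen's inequality, $\|y^k-(Qy)_j\|^2\le4M\ell$. Therefore $\|v^k\|^2\ge M/(16\ell)$. Together with (4.9) this gives $\nu\le32\overline\lambda\rho$, contrary to the choice of $\rho$. □

**Proposition 4.5.** *We have $w^k-w^{k-1}\to0$.*

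*Proof.* Suppose that $\|w^{k_n}-w^{k_n-1}\|$ stays away from zero along some $k_n\to\infty$. By a diagonal argument we may assume that $w^{k_n+i}$, $g^{k_n+i}$, $\lambda_{k_n+i}$ and $y^{k_n+i}-y^{k_n}$ converge for every integer $i\le0$.

In this proof only, $w^i,g^i,\lambda_i,y^i$ denote these limits. They satisfy $y^0=0$, $w^0\ne w^{-1}$ and $\partial y^i=v^i$, where $\partial$ is now the difference quotient at every $i\le0$. They also satisfy (4.1) and (4.4), and (4.3) without the terms $E$ and $C_0$.

For an interval $J=\{j_1+1,\dots,j_2\}$ of nonpositive integers put $|J|=\sum_{j\in J}\lambda_j$. Let $\operatorname{av}_J$ denote the average over $j\in J$ with weights $\lambda_j/|J|$. When we average (4.3), the differences in $j$ telescope. With $\Gamma=\max_{X'\times X'}|G|$, we get

$$\partial_k\Big[\tfrac12\|y^k-\operatorname{av}_Jy^j\|^2+\operatorname{av}_JG(w^j,w^k)\Big]+\operatorname{av}_JD_{kj}\le\frac{\frac12\|y^k-y^{j_1}\|^2+2\Gamma}{|J|}. \tag{4.10}$$

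We first show that $\{y^i\}_{i\le0}$ is bounded. Otherwise choose indices $j_2\to-\infty$ with $r:=\|y^{j_2}\|\to\infty$ and $y^{j_2}/r\to e$. Choose $j_1$ so that $|J|=r^2+O(1)$. By (4.4), $y^j=y^{j_2}+o(r)$ uniformly for $j_1\le j\le j_2$.

For fixed $k$, the right side of (4.10) then stays bounded. Dividing (4.10) by $r$ and using (4.2), we find $\langle e,v^k\rangle\ge0$ in the limit. Since this holds for all $k\le0$, we have $\langle e,y^j\rangle\le\langle e,y^0\rangle=0$ for all $j$. This contradicts $y^{j_2}/r\to e$.

The right side of (4.10) is therefore $O(1/|J|)$, uniformly in $k$ and $J$. Averaging over $k\in J$ as well shows that the average of $D$ over $J\times J$ is $O(1/|J|)$. In particular $\sum_{j\le0}\lambda_j\|v^j\|^2<\infty$, so $v^j\to0$ as $j\to-\infty$.

We can thus choose intervals $J_n$ receding to $-\infty$, with $|J_n|\to\infty$, on which the oscillation of $y$ tends to zero. By (4.1), there are $i_n\in J_n$ with $\operatorname{av}_{J_n}\|w^j-w^{i_n}\|\to0$. Along a subsequence, $(w^{i_n},y^{i_n})\to(\hat w,\hat y)$, and $\hat w\in\Omega$. Put

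$$\mathcal E_k:=\tfrac12\|y^k-\hat y\|^2+G(\hat w,w^k)\ge0.$$

Passing to the limit in (4.10) gives $\partial\mathcal E_k+\limsup_n\operatorname{av}_{J_n}D_{kj}\le0$. So $\mathcal E$ is nonincreasing. Since $\mathcal E_{i_n}\to0$ and $i_n\to-\infty$, it vanishes identically.

It follows that $\operatorname{av}_{J_n}D_{kj}\to0$ for each $k$. By (4.1), $w^k=\hat w$ for all $k\le0$, which contradicts $w^0\ne w^{-1}$. □

The final argument uses a classical fact: among any $m+2$ vectors of $\mathbb R^m$, two have a nonnegative inner product.

**Theorem 4.6.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. For every dissipative sequence with $\{w^k\}$ bounded, $w^k$ converges to the unique solution $w^*$ of $\mathrm{VI}(T,\Omega)$.*

*This applies to PDAPD with regular pairs under $(\mathcal B_1)$–$(\mathcal B_3)$, and to the methods of Proposition 3.3. If $X$ is compact, their primal sequences converge to $w^*$ from every starting point.*

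*Proof.* Uniqueness follows from $(\mathcal A_3)$. Put $\phi_j=\|w^j-w^*\|$ and

$$\theta_k:=\Big[s_k\Big(1+\sum_{j=1}^k\lambda_j\phi_j\Big)\Big]^{-1/2}.$$

By Lemma 4.1, $\theta_k\to0$, $\theta_ks_k\to\infty$ and $\theta_k\sum_{j=1}^k\lambda_j\phi_j\to0$. The bounds on the weights of $P$ then give $(P_{\theta_k}\phi)_k\to0$.

Fix $\bar\theta>0$. By Lemma 4.3(i) and Proposition 4.5,

$$\phi_k-(P_{\bar\theta}\phi)_k=\bar\theta^{-1}(P_{\bar\theta}\partial\phi)_k\to0.$$

It remains to compare these two averages of $\phi$.

Fix a large $k$. For $\theta\in[\theta_k,\bar\theta]$ put $\zeta_\theta:=(P_\theta y)_k-y^k\in\mathbb R^m$. Write (4.3) with indices $(i,j)$, apply $P_\theta$ in $i$ and $P_{\theta'}$ in $j$, and evaluate at $(k,k)$. Lemma 4.3 and (4.4) give

$$P_\theta P_{\theta'}\,\partial_i\tfrac12\|y^i-y^j\|^2=\theta\langle\zeta_\theta,\zeta_{\theta'}\rangle-\theta P_\theta\tfrac12\|y^i-y^k\|^2\ge\theta\langle\zeta_\theta,\zeta_{\theta'}\rangle-\epsilon-\theta C_\epsilon .$$

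The symmetric estimate holds for $\partial_j$. By Lemma 4.3(i), the bounded terms $G$, $E$ and $U$ contribute at most a constant times $\theta+\theta'$. The terms containing $\iota$ contribute at most $2C_0/(1+\theta_ks_k)$. Hence

$$P_\theta P_{\theta'}D\le2\epsilon+C'_\epsilon\bar\theta+\frac{2C_0}{1+\theta_ks_k}-(\theta+\theta')\langle\zeta_\theta,\zeta_{\theta'}\rangle, \tag{4.11}$$

where $C_\epsilon'$ does not depend on $k$, $\theta$, $\theta'$ or $\bar\theta$.

By continuity in $\theta$, we can choose $m+2$ parameters in $[\theta_k,\bar\theta]$ at which $(P_\theta\phi)_k$ takes equally spaced values from $(P_{\theta_k}\phi)_k$ to $(P_{\bar\theta}\phi)_k$. Two of them, say $\theta$ and $\theta'$, satisfy $\langle\zeta_\theta,\zeta_{\theta'}\rangle\ge0$. For this pair, (4.1) and (4.11) give

$$\frac{|(P_{\bar\theta}\phi)_k-(P_{\theta_k}\phi)_k|}{m+1}\le P_\theta P_{\theta'}\|w^i-w^j\|\le\delta+K_\delta\Big(2\epsilon+C'_\epsilon\bar\theta+\frac{2C_0}{1+\theta_ks_k}\Big).$$

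Therefore

$$\limsup_k\phi_k\le(m+1)\big[\delta+K_\delta(2\epsilon+C'_\epsilon\bar\theta)\big].$$

Let $\bar\theta\to0$, then $\epsilon\to0$, and then $\delta\to0$. This proves $w^k\to w^*$. The remaining assertions follow from Propositions 3.2 and 3.3. □

## 5. Failure of convergence for monotone operators

In this section there is a single block $w=(h,u,v)\in\mathbb R\times\mathbb R^2\times\mathbb R^4$. The coordinates of $\mathbb R^4$ are numbered $0,\dots,3$, with unit vectors $\mathbf e_0,\dots,\mathbf e_3$. The constraint is $v=0$, and the operator is the affine monotone map

$$F(h,u,v):=(1,Ju,0),\qquad J(u_1,u_2):=(u_2,-u_1).$$

We also put $\hat J\xi:=(0,\xi_2,-\xi_1,0)$ for $\xi\in\mathbb R^4$, and $I:=[0,1]\times\{0\}\times\{0\}$.

We shall force the dual sequence to follow a slowly rising helix until it meets a tilted wall. The wall pushes it back along the axis, and this raises the primal coordinate $h$ to nearly $1$. The next lemma describes one such event. Encoding the motion by a convex set and a skew map is akin to Fitzpatrick's representation of monotone operators [8].

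**Lemma 5.1.** *Let $L\ge1$ and $\delta\in(0,1)$. There are numbers $1<\tau<\tau'$, a vector $\bar\xi\in\mathbb R^4$, and functions $h:[0,\tau']\to\mathbb R$ and $q:[0,\tau']\to\mathbb R^4$, constant on each of $[0,1)$, $[1,\tau)$ and $[\tau,\tau']$, with the following property. The solution of $\dot\xi=\hat J\xi+q$, $\xi(0)=0$, satisfies, for all $t,t'\in[0,\tau']$:*

(a) $h(t)+\langle\xi(t),q(t)\rangle\le\min\{0,\ h(t')+\langle\xi(t),q(t')\rangle\}$;

(b) $\xi(t)$ *and* $\bar\xi$ *lie in the cone* $\{\xi:\xi_0\ge L\|(\xi_1,\xi_2,\xi_3)\|\}$;

(c) $-\delta\le h(t)\le1$, $\ \|(\xi_1(t),\xi_2(t))\|\le\delta$ *and* $q_0(t)>0$;

(d) $h(t)+\langle\bar\xi,\dot\xi(t)\rangle\ge-\delta$, *and* $\langle\bar\xi,\dot\xi(t)\rangle\le-1+\delta$ *if* $t\ge\tau$.

At the switching times, $\dot\xi(t)$ means $\hat J\xi(t)+q(t)$.

*Proof.* Let $r\in(0,1)$ be small. Let $\tau$ be the least number in $\pi/2-r+2\pi\mathbb N$ with $\tau\ge6r^{-5}$, and put $R=r\cos r+r^3\tau$. Then $R\ge6r^{-2}$, while $Rr^3$ and $r^6\tau$ are $O(r)$.

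Let $\chi_0$ and $\chi_1$ be the characteristic functions of $[0,1)$ and $[\tau,\infty)$. Set

$$q^\circ=(Lr^3,r,0,r^3),\qquad q=q^\circ+3Lr\chi_0\mathbf e_0-\chi_1\frac{\mathbf e_1+\mathbf e_3}{R},\qquad\bar\xi=R(L,0,0,1).$$

Then $\xi_0(t)=L(3r\min\{t,1\}+r^3t)$. For $t\le\tau$ we have

$$(\xi_1,\xi_2,\xi_3)(t)=(r\sin t,\ r\cos t-r,\ r^3t).$$

The function $f=\xi_1+\xi_3$ increases on $[\tau+r-\pi,\tau]$, and $f(\tau)=R$. Before that interval, $f\le r+r^3(\tau-2)\le R$. So $f\le R$ on $[0,\tau]$. The right derivative of $f$ at $\tau$ is $r\sin r+r^3-2/R>0$.

Choose $\tau'\in(\tau,\tau+1)$ so close to $\tau$ that, on $[\tau,\tau']$, we have $f\ge R$ and $(\xi_1,\xi_2,\xi_3)$ moves by at most $r$. Since $\|(\xi_1,\xi_2)(t)\|\le\min\{rt,2r\}$ on $[0,\tau]$, property (b) follows. Also $\|(\xi_1,\xi_2)\|\le3r$ throughout.

Put $\eta=\max_t\langle q^\circ,\xi(t)\rangle$, so that $0\le\eta=O(r)$. Define $h=-\eta-3Lr\xi_0(1)\chi_0+\chi_1$. Then

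$$h(t')+\langle\xi(t),q(t')\rangle=\big[\langle q^\circ,\xi(t)\rangle-\eta\big]+3Lr\big(\xi_0(t)-\xi_0(1)\big)\chi_0(t')+\Big(1-\frac{f(t)}R\Big)\chi_1(t').$$

Each of the three terms is minimized at $t'=t$ and is nonpositive there. This proves (a).

Finally, $\langle\bar\xi,\dot\xi\rangle=R(Lq_0+r^3)-\chi_1$. On $[\tau,\tau']$ this equals $Rr^3(L^2+1)-1$. Thus (c) and (d) hold when $r$ is small enough. □

**Theorem 5.2.** *There is a compact convex set $X\subset\mathbb R^7$ with nonempty interior such that:*

(i) *$\Omega=X\cap\{v=0\}=I$, and $0$ is the only solution of $\mathrm{VI}(F,\Omega)$;*

(ii) *for every admissible sequence, $\{w^k\}$ does not converge, and the non-solution $(1,0,0)$ is one of its cluster points.*

*Both statements also hold, on the same set $X$, for a continuous paramonotone map $\tilde F$ in place of $F$.*

*Proof.* *Step 1: construction.* For $L\ge1$ consider the convex cone

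$$W_L:=\{(h,u,v):\max\{-h,\|u\|,\|v\|\}\le Lv_0\},$$

which contains $I$. Let $X_0$ be the closed ball of radius $1/2$ centered at $(0,0,\mathbf e_0)$, and let $\delta_1=1/2$. We define by induction bounded sets $X_j$, on each of which $v_0$ is bounded below by a positive number.

At stage $j\ge1$, choose $L$ such that $W_L$ contains $X_0,\dots,X_{j-1}$. Apply Lemma 5.1 with this $L$ and $\delta=\delta_j$. Take a large number $S=S_j$, to be fixed in Step 4. We require from the outset that $S_j\ge j$, that $S_j$ exceed the earlier $S_i$, and that $\|\dot\xi\|/S\le\delta$. Put

$$u(t)=(\xi_1(t),\xi_2(t)),\qquad c(t)=\big(h(t),u(t),\dot\xi(t)/S\big),\qquad y(t)=2L\mathbf e_0+S\xi(t),$$

and let $X_j=c([0,\tau'])$. By (c), $X_j$ lies within distance $2\delta_j$ of $I$, and $v_0$ is bounded below on it by a positive number. Define the linear functions

$$\Lambda_t(w)=h+\langle Ju(t),u\rangle+\langle y(t),v\rangle,\qquad\bar\Lambda(w)=h+\langle2L\mathbf e_0+S\bar\xi,v\rangle.$$

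Choose $\delta_{j+1}\in(0,\delta_j/2]$ so that $2\delta_{j+1}$ times the norm of each of these functions is at most $1/S$.

Let $X$ be the closed convex hull of $I\cup\bigcup_{j\ge0}X_j$. It has nonempty interior and lies in the ball of radius $3$. On $X$ we have $h\le1$ and $v_0\ge0$.

For each $j$ and all large $L'$, the convex function $\operatorname{dist}(w,I)-L'v_0$ is at most $2\delta_j$ on all the generating sets, and hence on $X$. Therefore

$$X\cap\{v_0=0\}=I. \tag{5.1}$$

Since $F=(1,0,0)$ on $I$, statement (i) follows.

For the second operator, choose a continuous increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(\delta_j)=1/S_j$. Put $\tilde F(w)=F(w)+(0,\varphi(\|u\|)u,0)$. The added term is strictly monotone in $u$, and $\tilde F$ depends only on $u$. So $\tilde F$ is paramonotone. Moreover $\tilde F=F$ on $I$, and $\|\tilde F-F\|\le1/S_j$ on $X_j$. Below, $T$ stands for either $F$ or $\tilde F$.

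*Step 2: two inequalities on $X$.* At each stage we have, for all $w\in X$ and $t\in[0,\tau']$,

$$\Lambda_t(w)\ge h(t)+\langle\xi(t),\dot\xi(t)\rangle-1/S,\qquad\bar\Lambda(w)\ge-\delta-1/S. \tag{5.2}$$

Since $\langle\xi,\dot\xi\rangle=\langle\xi,q\rangle$, both right sides are at most $-1/S$, by (a). It suffices to check (5.2) on the generating sets.

* On $W_L$, which contains $I$ and the earlier sets, (b) gives $\langle\xi(t),v\rangle\ge0$ and $\langle\bar\xi,v\rangle\ge0$. Also $h-\|u\|+2Lv_0\ge0$. So $\Lambda_t$ and $\bar\Lambda$ are nonnegative there.
* The later sets lie within distance $2\delta_{j+1}$ of $I$. So both functions are at least $-1/S$ on them.
* On $X_j$ the skew terms cancel, and
$$\Lambda_t(c(t'))=h(t')+\langle\xi(t),q(t')\rangle+2Lq_0(t')/S.$$
Property (a) gives the first inequality, and (d) gives the second.

*Step 3: the dual sequence follows the curve.* Take an admissible sequence, and define $E_k$ as in Section 4 with $X'=X$. Let $j$ be any integer that bounds

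$$1/\underline\lambda,\qquad\overline\lambda,\qquad\max|G|,\qquad\textstyle\sum_k\varepsilon_k,\qquad\|y^0\|. \tag{5.3}$$

We work with the data of stage $j$. All constants in $O(\cdot)$ below depend only on $j$, $L$ and the data from Lemma 5.1. They do not depend on $S$, on later stages, or on the particular sequence.

By (3.1), (4.2), monotonicity and $\beta_k\le\lambda_k/2$, for all $c\in X$ and $y\in\mathbb R^4$ we have

$$\partial_k\big[G(c,w^k)+\tfrac12\|y^k-y\|^2+E_k\big]\le\langle T(c),c-w^k\rangle-\langle y,v^k\rangle+\langle y^k,v(c)\rangle+\tfrac{\overline\lambda}2\|v(c)\|^2. \tag{5.4}$$

Taking $c=0$ and $y=0$ and summing, we get

$$\tfrac12\|y^k\|^2+\sum_{i=1}^k\lambda_ih^i\le O(1). \tag{5.5}$$

Put $t_k=s_k/S^2$, and consider the $O(S^2)$ indices with $t_k\le\tau'$. For these indices (5.5) gives $\|y^k\|=O(S)$.

At step $k$ write $t=t_{k-1}$. Let $\hat t$ be the largest point of the grid $\{0,1/S,2/S,\dots\}\cup\{1,\tau\}$ that does not exceed $t$. Then $h(\hat t)=h(t)$, while $u$ and $\dot\xi$ change by $O(1/S)$ between $\hat t$ and $t$.

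Apply (5.4) with $c=c(\hat t)$ and $y=y(t)$. Its right side is

$$h(t)-\Lambda_t(w^k)+\frac{\langle y^k,\dot\xi(t)\rangle}S+O(1/S)\ \le\ \frac{\langle y^k-y(t),\dot\xi(t)\rangle}S+O(1/S), \tag{5.6}$$

where the inequality comes from (5.2).

Next put $\Delta_k=y(t_k)-y(t_{k-1})$. Then $\Delta_k=\lambda_k\dot\xi(t)/S+O(S^{-3})$, except at the at most two steps that cross a switching time. At those steps the error is $O(1/S)$. Also

$$\tfrac12\|y^k-y(t_k)\|^2=\tfrac12\|y^k-y(t)\|^2-\langle y^k-y(t),\Delta_k\rangle+O(S^{-2}).$$

Multiply (5.4) by $\lambda_k$, and insert (5.6) and this identity. The inner products with $\dot\xi(t)$ cancel, leaving

$$\tfrac12\|y^k-y(t_k)\|^2\le\tfrac12\|y^{k-1}-y(t_{k-1})\|^2+G(c,w^{k-1})-G(c,w^k)+E_{k-1}-E_k+O(1/S).$$

At the exceptional steps there is an additional term $O(1)$.

The test point $c$ changes only $O(S)$ times, and between changes the terms in $G$ telescope. Since $\|y^0-y(0)\|=O(1)$, summation gives

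$$\|y^k-y(t_k)\|^2=O(S)\qquad\text{whenever }t_k\le\tau'. \tag{5.7}$$

*Step 4: the primal sequence leaves the solution.* Consider the indices with $\tau<t_k\le\tau'$. Summing over them, and using (5.7) and $\lambda_kv^k=y^k-y^{k-1}$, we find

$$\sum\lambda_k=S^2(\tau'-\tau)+O(1),\qquad\sum\lambda_kv^k=S\big(\xi(\tau')-\xi(\tau)\big)+O(\sqrt S).$$

Let $(\bar h,\bar u,\bar v)\in X$ be the average of the corresponding $w^k$, with weights proportional to $\lambda_k$. Then $\bar v=O(1/S)$, and (d) gives

$$\langle\bar\xi,S\bar v\rangle\le-1+\delta+O(S^{-1/2}).$$

The second inequality in (5.2) now yields $1-\bar h+\bar v_0\le2\delta+O(S^{-1/2})$.

The constant here is known before $S$ is chosen. We fix $S_j$ so large that the set of indices is nonempty and the right side is at most $3\delta_j$, for every sequence whose data (5.3) are bounded by $j$. This completes the construction.

Any given admissible sequence satisfies this bound for all large $j$. So there are indices $k_j\ge S_j^2/\overline\lambda$ with

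$$(1-h^{k_j})+v_0^{k_j}\le3\delta_j.$$

Both summands are nonnegative. By compactness and (5.1), $w^{k_j}\to(1,0,0)$. Finally, (5.5) rules out $h^k\to1$, so $\{w^k\}$ does not converge. □

**Remark 5.3.** To put the example in two-block form, take $\mathsf C=\operatorname{int}X$. Add a variable $z\in[-1,1]$ with zero operator and the separate constraint $z=0$. This block does not affect the iterates of the first one. With the distances of Remark 2.2, exact subproblems and steps as in $(\mathcal B_1)$, all stated hypotheses of [13, Theorem 4.6] hold, yet the primal sequence does not converge.

## 6. Concluding remarks

– For bounded dissipative sequences, strict monotonicity on the feasible set can replace the existence of a multiplier. Theorem 5.2 shows that compactness and uniqueness of the solution cannot, even when the operator is affine or paramonotone.

– The counterexample uses only inequality (3.1). It therefore applies to every method with admissible sequences, including the classical method of multipliers. Changing the regular proximal distance, or the step sizes within the admissible range, does not remove the failure.

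– Theorem 4.6 assumes that the primal sequence is bounded and, for PDAPD with variable steps, that $(\mathcal B_3)$ holds. We have not shown that either restriction is necessary. Neither theorem covers induced distances that blow up at the boundary.

– The set in Theorem 5.2 is built from infinitely many scales. We do not know whether such an example exists with semialgebraic data.

## References

[1] R. Andrews, J. Carpentier and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. Preprint arXiv:2506.22428.

[2] A. Auslender and M. Teboulle, Entropic proximal decomposition methods for convex programs and variational inequalities. *Math. Program.* **91** (2001) 33–47.

[3] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **16** (2006) 697–725.

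[4] Y. Censor, A.N. Iusem and S.A. Zenios, An interior point method with Bregman functions for the variational inequality problem with paramonotone operators. *Math. Program.* **81** (1998) 373–400.

[5] G. Chen and M. Teboulle, A proximal-based decomposition method for convex minimization problems. *Math. Program.* **64** (1994) 81–101.

[6] A. De Marchi, T. Hoheisel and P. Mehlitz, Augmented Lagrangian methods for fully convex composite optimization. Preprint arXiv:2511.07117.

[7] Essential multiplier methods for degenerate convex constraint representations. Preprint arXiv:2612.42148.

[8] S. Fitzpatrick, Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20** (1988) 59–65.

[9] H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differ. Equ.* **83** (1990) 26–78.

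[10] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **27** (1975) 640–665.

[11] Y. Malitsky, The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. Preprint arXiv:1706.02602.

[12] Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994).

[13] E.A. Papa Quiroz, O. Sarmiento and P.R. Oliveira, An inexact proximal decomposition method for variational inequalities with separable structure. *RAIRO Oper. Res.* **55** (2021).

[14] R.T. Rockafellar, Convex Analysis. Princeton University Press, Princeton (1970).

[15] E.K. Ryu, Y. Liu and W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization. *Comput. Optim. Appl.* **74** (2019) 747–778.
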